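# A converse to the Bregman descent Lemma: optimal kernels for translation-invariant smoothness, on products and in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Bolte and Teboulle showed that convexity of $Lh-g$, for a Legendre kernel $h$, suffices for the proximal gradient method. We prove a converse for translation-invariant descent Lemmas, whose remainder is an even convex function $\omega(x-y)$ of at most quadratic growth. For every such $\omega$ and every convex body $C$, we determine, within absolute constants, the minimax error of $k$-step methods on products of sufficiently many copies of $C$, the remainder being averaged over the copies. The error is given by a martingale formula and is attained by an accelerated Bregman scheme. In particular, the best constant in an $O(1/k^2)$ rate valid on all products equals, within absolute factors, the least oscillation of a kernel satisfying the convexity condition for the whole class. Products are not needed to find the exponent when a single norm defines both the ball and the smoothness. Over the finite-dimensional subspaces of any infinite-dimensional Banach space with martingale cotype index $q$, the minimax error for $\omega=\|\cdot\|^r$, $1\le r\le2$, is $k^{-(r-1+r/q)+o(1)}$. The results concern oracle complexity, and the lower bounds cover randomized methods with any local oracle.

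*Key words:* descent lemma, Bregman distance, relative smoothness, lower complexity bounds, martingale cotype

## 1. Introduction

First-order methods for the composite convex model
$$(\mathcal P)\qquad \inf\{\Phi(x):=f(x)+g(x):\ x\in C\}$$
rest on an upper approximation of $g$. Bauschke, Bolte and Teboulle [4] obtained one from the condition
$$\text{(LC)}\qquad Lh-g\ \text{ is convex on }\operatorname{int}C,$$
where $h$ is a Legendre function; see also [5, 11]. Their algorithm NoLips starts by asking the user to choose $h$. This raises two questions. How good is the best kernel for a given class of problems? And when every kernel is poor, can a method of an entirely different kind do better?

The lower bounds of [8, 1] do not answer these questions, since they concern classes already defined through (LC). For online linear optimization, Srebro, Sridharan and Tewari [20] showed that mirror descent with a suitable kernel is always nearly optimal, building on Pisier's martingale theory [17]. Their adversary, however, changes the objective at every round. In $(\mathcal P)$ all answers must come from one function, which the method may probe wherever it likes.

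For a fixed objective, nearly matching bounds are known for $\ell_p$ and Schatten balls [14, 13, 9, 7]. The bounds of d'Aspremont, Guzmán and Jaggi [2] apply to general norms, and were shown to be nearly optimal for $\ell_p$ balls. The general lower bounds in [21] involve sums with independent signs. These can be much smaller than the martingale sums which govern kernels [18]. To our knowledge, this gap has remained open for general geometries.

**Contribution and Outline.** We consider descent Lemmas with a translation-invariant remainder satisfying Assumption A below. Section 2 constructs a kernel from such a Lemma, and Section 3 uses it in a known accelerated scheme. The main work is in Section 4, where martingales are turned into fixed smooth objectives.

- Theorem 1 shows that the scheme is optimal within an absolute factor on products of at least $c\,k^6\log(k+1)$ copies of any convex body.
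- Theorem 2 shows that (LC) is quantitatively necessary and sufficient for an $O(1/k^2)$ rate on all such products.
- Theorem 3 gives, without products, the optimal exponent on the finite-dimensional balls of every infinite-dimensional Banach space.

Section 5 removes the logarithmic gap of [9] on cubes of polynomially large dimension, treats products of simplices, and identifies a regime in which NoLips itself is optimal.

**Notation.** We follow [19], and write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. Martingales are defined on finite probability spaces and may start at a random point. We put $\Delta Z_t=Z_t-Z_{t-1}$. For $X=\mathbb R^d$, the space $X^m$ carries the inner product $\frac1m\sum_i\langle x_i,y_i\rangle$, and a function $\psi$ on $X$ induces $\psi^{[m]}(x)=\frac1m\sum_i\psi(x_i)$.

## 2. From a Descent Lemma to a Kernel

### 2.1. The problem and standing assumptions

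**Assumption A.**

(i) $C\subset X$ is compact and convex, with nonempty interior.

(ii) $\omega:X\to[0,\infty)$ is convex, even, not identically zero, and $\omega(0)=0$.

(iii) $\omega(sv)\le s^2\omega(v)$ for all $s\ge1$ and $v\in X$.

Examples are $\|\cdot\|^r$ for any norm and $1\le r\le2$, and finite sums and maxima of such functions. No relation between $C$ and $\omega$ is required.

Let $\mathcal G_m$ be the class of convex functions $g:X^m\to\mathbb R$ such that
$$g(x)\le g(y)+\langle p,x-y\rangle+\omega^{[m]}(x-y)\qquad\forall x,y\in X^m,\ p\in\partial g(y).\tag{1}$$
These functions need not be separable.

A *$k$-step method* on a set $Q$ chooses $y^1,\dots,y^k\in Q$ successively and learns the germ of $g$ at each of them. It then outputs $y^{k+1}\in Q$. It may be randomized, and its computations are unrestricted. With $Q=C^m$, the minimax error is
$$\varepsilon_k(m)=\inf_{\text{methods}}\ \sup_{g\in\mathcal G_m}\ \mathbb E\Big[g(y^{k+1})-\min_{C^m}g\Big].$$

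A *kernel* is a Legendre function $h$ with $\operatorname{dom}h=C$ and $\operatorname{osc}h:=\sup_Ch-\min_Ch<\infty$. The constant $L$ of (LC) is absorbed into $h$.

**Lemma 1.** *(i) $\omega(u-v)\le2\omega(u)+2\omega(v)$.*

*(ii) If $\xi\in\partial\omega(v)$, then $\langle\xi,v\rangle\ge\omega(v)$ and $0\le\omega^*(\xi)\le\omega(v)$.*

*(iii) Let $P,v\in X^m$ and $(\omega^*)^{[m]}(P)\le b$ with $b>0$. Then $\rho=|\langle P,v\rangle|$ satisfies*
$$\rho\le\omega^{[m]}(v)+b,\qquad \min\{\rho^2/(4b),\ \rho/2\}\le\omega^{[m]}(v).$$

*Proof.* Item (i) follows from $\omega(u-v)\le\frac12\omega(2u)+\frac12\omega(2v)$.

For (ii), let $s\downarrow1$ in $(s-1)\langle\xi,v\rangle\le(s^2-1)\omega(v)$ to get $\langle\xi,v\rangle\le2\omega(v)$. Then use $0\le\omega^*(\xi)=\langle\xi,v\rangle-\omega(v)$.

For (iii), put $\Omega=\omega^{[m]}(v)$. Fenchel's inequality at $\pm sv$ gives $\rho\le s\Omega+b/s$ for all $s\ge1$. Taking $s=1$ gives the first claim, and $\rho\le2\Omega$ when $\Omega\ge b$. When $\Omega<b$, optimizing in $s$ gives $\rho^2\le4b\Omega$. ∎

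### 2.2. Construction of the kernel

For $\psi\ge0$, define
$$V_k(\psi)=\sup\Big\{\sum_{t=1}^k\mathbb E\,\psi(\Delta Z_t):\ Z\text{ a martingale in }C\Big\},\qquad V_\infty(\psi)=\sup_kV_k(\psi).$$
The quantity which will govern the complexity is
$$W_k:=V_k\big(\omega(\cdot/k)\big).\tag{2}$$

Along a martingale in $\operatorname{int}C$, the terms $\mathbb E D_h(Z_t,Z_{t-1})$ telescope. Thus a kernel dominating $\psi$ must oscillate by at least the sum of the $\mathbb E\psi(\Delta Z_t)$. The next lemma reverses this observation by Pisier's extremal function argument [17], also used in [20].

**Lemma 2 (Existence of a kernel).** *Let $\eta\ge0$ and $B=V_\infty((\omega-\eta)_+)<\infty$. For every $\epsilon>0$ there is a kernel $h$ with $\operatorname{osc}h\le B+\epsilon$ and*
$$D_h(x,y)\ge\omega(x-y)-(1+\epsilon)\eta\qquad\forall x\in C,\ y\in\operatorname{int}C.$$

*Proof.* Put $\psi=(\omega-\eta)_+$. Let $b(x)\in[0,B]$ be the supremum of $\sum_t\mathbb E\psi(\Delta Z_t)$ over martingales in $C$, of any finite length, starting at $x$. Concatenating martingales shows that every finitely valued random point $Z$ of $C$ satisfies
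$$b(\mathbb EZ)\ge\mathbb E\psi(Z-\mathbb EZ)+\mathbb E\,b(Z).$$
In particular $b$ is concave.

Let $U$ have a smooth density with compact support in $\operatorname{int}C$. For $\rho\in(0,1)$ set
$$h_1(x)=-(1-\rho)^{-2}\,\mathbb E\,b\big((1-\rho)x+\rho U\big),\qquad\eta'=(1-\rho)^{-2}\eta.$$
The function $h_1$ is smooth and convex near $C$. Since $\omega((1-\rho)v)\ge(1-\rho)^2\omega(v)$,
$$\mathbb Eh_1(Z)-h_1(\mathbb EZ)\ge\mathbb E\big(\omega(Z-\mathbb EZ)-\eta'\big)_+.$$
Let $Z$ equal $x$ with probability $s$, and $y-\frac s{1-s}(x-y)$ otherwise. Dividing by $s$ and letting $s\downarrow0$ gives $D_{h_1}(x,y)\ge\omega(x-y)-\eta'$.

It remains to obtain the Legendre property. Let $\sigma_C$ be the support function of $C$ and $G$ a standard Gaussian vector. The function $\chi(p)=\mathbb E\sigma_C(p+G)$ is smooth. It is strictly convex: otherwise $\sigma_C$ would be affine on all translates of some segment, including the one centered at $0$, and $C$ would have zero width. Moreover $\chi-\sigma_C$ is bounded. Hence $\chi^*$ is a kernel, by [19, Theorem 26.5]. Take $h=h_1+\rho\chi^*$ with $\rho$ small. ∎

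**Lemma 3 (Removing the horizon).** *If $V\ge V_k(\omega)$, then $V_\infty((\omega-4V/k)_+)\le2V$.*

*Proof.* Let $Z_0,\dots,Z_T$ be a martingale in $C$, and put $a=V/k$. Set $\tau_0=0$. Let $\tau_j$ be the first $t>\tau_{j-1}$ with $\omega(Z_t-Z_{\tau_{j-1}})>a$, or $\infty$ if there is none. Let $J$ count the finite $\tau_j$ with $j\ge1$. The sequence $Y_j=Z_{\tau_j\wedge T}$ is a martingale.

By Lemma 1(i), $\omega(\Delta Z_t)\le4a$ unless $t$ is some $\tau_j$. In that case $\omega(\Delta Z_t)\le2\omega(\Delta Y_j)+2a$. Therefore
$$\sum_t(\omega(\Delta Z_t)-4a)_+\le2\sum_{j\le J}(\omega(\Delta Y_j)-a).$$
Group the increments of $Y$ into batches of $k$, and condition at the start of each batch. This gives
$$\mathbb E\sum_{j\le J}\omega(\Delta Y_j)\le V\sum_{i\ge0}\mathbb P(J\ge ik)\le V+a\,\mathbb EJ.$$
The two inequalities prove the claim. ∎

For $\theta>0$, the function $\omega(\theta\,\cdot)$ also satisfies Assumption A. With $V=V_k(\omega(\theta\,\cdot))>0$, Lemmas 2 and 3 provide a kernel such that
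$$\operatorname{osc}h\le3V,\qquad D_h(x,y)\ge\omega(\theta(x-y))-5V/k.\tag{3}$$

## 3. The Accelerated Bregman Algorithm

Let $g\in\mathcal G_m$, and let $f$ be proper, lsc and convex, with $\operatorname{dom}f\cap\operatorname{int}C^m\ne\emptyset$. The following scheme is that of Auslender and Teboulle [3], in the composite form of Tseng [22]. The use of an additive slack in its analysis comes from [6, 16].

> **Algorithm.**
>
> 0. **Input.** A horizon $k$ and a kernel $h$. Put $H=h^{[m]}$.
> 1. **Initialization.** $x^0=z^0=\arg\min H$.
> 2. **Recursion.** For $t=1,\dots,k$, with $\theta_t=2/(t+1)$:
> $$\begin{aligned}y^t&=(1-\theta_t)x^{t-1}+\theta_tz^{t-1},\qquad p^t\in\partial g(y^t),\\ z^t&=\arg\min_u\Big\{f(u)+\langle p^t,u\rangle+\tfrac{2k^2}{t}D_H(u,z^{t-1})\Big\},\\ x^t&=(1-\theta_t)x^{t-1}+\theta_tz^t.\end{aligned}$$

By compactness and the Legendre property, $z^t$ is well defined and lies in $\operatorname{int}C^m$, as in [4, Lemma 2].

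**Proposition 1.** *Let $\eta\ge0$, and suppose that $D_h(x,y)\ge\omega((x-y)/k)-\eta$ on $\operatorname{int}C\times\operatorname{int}C$. Then*
$$\Phi(x^k)-\min_{C^m}\Phi\le4(\operatorname{osc}h+k\eta).$$

*Proof.* Put $A_t=t(t+1)/2$ and $\ell_t(u)=f(u)+g(y^t)+\langle p^t,u-y^t\rangle\le\Phi(u)$. We have $x^t-y^t=\theta_t(z^t-z^{t-1})$, $k\theta_t\ge1$ and $A_t(k\theta_t)^2\le2k^2$. Assumption A(iii) therefore gives
$$A_t\,\omega^{[m]}(x^t-y^t)\le2k^2\big(D_H(z^t,z^{t-1})+\eta\big).$$
Use (1), the convexity of $\ell_t$, and then the optimality of $z^t$ with the three points identity. For $u\in C^m$,
$$\begin{aligned}A_t\Phi(x^t)&\le A_{t-1}\Phi(x^{t-1})+t\ell_t(z^t)+2k^2\big(D_H(z^t,z^{t-1})+\eta\big)\\&\le A_{t-1}\Phi(x^{t-1})+t\Phi(u)+2k^2\big(D_H(u,z^{t-1})-D_H(u,z^t)+\eta\big),\end{aligned}$$
where the term containing $A_0$ is absent. Sum over $t$, and use $D_H(u,z^0)\le\operatorname{osc}h$ and $2k^2/A_k\le4$. ∎

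## 4. Analysis: Optimality and Necessity

Throughout this section $N=k+1$.

### 4.1. A smooth maximum which reveals one term at a time

Hard objectives are traditionally maxima of random linear forms with decreasing offsets [12], smoothed locally [9, 7]. Local smoothing in the maximum norm costs a factor $\log k$ in [9]. We avoid this loss by modifying the entropy smoothing of [15]: the entropy is evaluated after convolution with a geometric law.

Let $\Sigma_N$ be the unit simplex of $\mathbb R^N$. For $\lambda\in\Sigma_N$, define a probability vector on the positive integers by
$$w_j(\lambda)=\sum_{s\le\min(j,N)}\lambda_s2^{s-j-1}.$$
Its mean is $1+\sum_ss\lambda_s$. With $\operatorname{Ent}(w)=-\sum_jw_j\log w_j$, set
$$S(u)=\max_{\lambda\in\Sigma_N}\Big\{\sum_{s=1}^N\lambda_s(u_s-3s)+\operatorname{Ent}(w(\lambda))\Big\}.\tag{4}$$
Let $S_t(u_1,\dots,u_t)$ be the same maximum over the $\lambda$ supported in $\{1,\dots,t\}$.

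**Lemma 4.** *The function $S$ is convex and differentiable, and:*

*(i) $u_N-3N\le S(u)\le\max_su_s$;*

*(ii) $D_S(u+v,u)\le\min\{\frac92\|v\|_\infty^2,\ 2\|v\|_\infty\}$;*

*(iii) if $|u_s|<1$ for all $s\ge t$, then $S(u)=S_t(u_1,\dots,u_t)$.*

*Proof.* (i) Gibbs' inequality with reference weights $2^{-j}$ gives
$$0\le\operatorname{Ent}(w(\lambda))\le\Big(1+\sum_ss\lambda_s\Big)\log2\le3\sum_ss\lambda_s,$$
and both bounds follow.

(ii) We have $\lambda_j=2w_j-w_{j-1}$, with $w_0=0$. Hence $\|\lambda-\lambda'\|_1\le3\|w(\lambda)-w(\lambda')\|_1$. By Pinsker's inequality, $-\operatorname{Ent}(w(\cdot))$ is then $\frac19$-strongly convex for $\|\cdot\|_1$. By conjugacy [15, Theorem 1], $S$ is differentiable and $\nabla S$ is $9$-Lipschitz from $\ell_\infty$ to $\ell_1$. This gives the first bound. The second follows from $\nabla S\in\Sigma_N$.

(iii) Given $\lambda$, let $\lambda'$ be obtained by moving to $t$ all the mass located beyond $t$. Put $M=\sum_{s>t}(s-t)\lambda_s$, $w=w(\lambda)$ and $w'=w(\lambda')$. Then $w_j=w'_j$ for $j<t$, while $w'_j=w'_t2^{t-j}>0$ for $j\ge t$. By concavity,
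$$\operatorname{Ent}(w)-\operatorname{Ent}(w')\le-\sum_{j\ge t}(1+\log w_j')(w_j-w_j')=\log2\sum_jj(w_j-w'_j)=M\log2.$$
The objective in (4) at $\lambda$ thus exceeds its value at $\lambda'$ by at most $(2-3+\log2)M\le0$. ∎

**Definition 1.** Let $Q$ be a convex body and $\mu>0$. A finitely valued random sequence of vectors $P=(P_1,\dots,P_N)$ is a *hidden chain of level $\mu$* on $Q$ if the following hold.

(a) Almost surely, some $x^*\in Q$ satisfies $\langle P_t,x^*\rangle\le-9k\mu$ for all $t$.

(b) For all maps $y^t=y^t(P_1,\dots,P_{t-1})\in Q$, with probability at least $1/2$,
$$|\langle P_s,y^t\rangle|<\mu\qquad\text{for all }1\le t\le s\le N.$$

We write $S_P(x)=S(\langle P_1,x\rangle/\mu,\dots,\langle P_N,x\rangle/\mu)$.

**Lemma 5.** *Let $P$ be a hidden chain and $\kappa>0$. Every $k$-step method has expected error at least $\kappa k$ on some realization of $\kappa S_P$.*

*Proof.* Fix the random seed of the method. Consider an auxiliary run in which query $t$ is answered with the germ of
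$$x\mapsto\kappa S_t(\langle P_1,x\rangle/\mu,\dots,\langle P_t,x\rangle/\mu),$$
extending the method arbitrarily to inconsistent answers. In this run, $y^t$ depends only on $P_1,\dots,P_{t-1}$.

On the event in (b), Lemma 4(iii) shows that every answer is the germ of $\kappa S_P$. The auxiliary run is then the true run. On the same event, Lemma 4(i) gives
$$S_P(y^N)\ge-1-3N\ge-7k,\qquad S_P(x^*)\le-9k.$$
The error is therefore at least $2\kappa k$ with probability at least $1/2$. Average over the seed and select a realization of $P$. ∎

### 4.2. Products of an arbitrary convex body

The terms of a hidden chain need not be independent. We build them from martingale differences, with one independent copy in each factor.

**Lemma 6.** *There is an absolute constant $c$ with the following property. Let $m\ge c\,k^6\log(k+1)$, $\theta\in[1/k,1]$ and $V=V_k(\omega(\theta\,\cdot))$, and translate $C$ so that $0\in C$. For some $\beta\in[\frac V{4k},\frac V{2k}]$, there is a hidden chain of level $\mu=\beta/(20k\theta)$ on $C^m$ with $(\omega^*)^{[m]}(P_t)\le2\beta$ for all $t$.*

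*Proof.* *Equalizing the increments.* Choose a martingale $Y$ in $C$ with
$$2k\beta:=\sum_{j=1}^k\mathbb E\,\omega(\theta\Delta Y_j)\ge V/2.$$
Extend it by $Y_j=Y_0$ for $j<0$ and $Y_j=Y_k$ for $j>k$. Let $T$ be independent of $Y$ and uniform on $\{-k,\dots,k-1\}$, and put $Z_t=Y_{t+T}$. This is a martingale for the filtration $\mathcal F_t$ generated by $T,Z_0,\dots,Z_t$. Moreover $\mathbb E\,\omega(\theta\Delta Z_t)=\beta$ for each $1\le t\le N$.

*Passing to the dual.* Select $\xi_t\in\partial\omega(\theta\Delta Z_t)$ as a function of $\Delta Z_t$, and set
$$p_t=\tfrac12\big(\mathbb E[\xi_t\mid\mathcal F_{t-1}]-\xi_t\big).$$
The function $\omega^*$ is even and convex, so Lemma 1(ii) gives
$$\mathbb E[p_t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E\,\omega^*(p_t)\le\beta,\qquad\mathbb E\langle p_t,Z_N\rangle=-\tfrac12\mathbb E\langle\xi_t,\Delta Z_t\rangle\le-10k\mu.$$
Let $\bar\omega=\max_{C-C}\omega$. Then $\omega^*(p_t)\le\bar\omega$, and hence $|\langle p_t,x\rangle|\le2\bar\omega$ on $C$. A single step from the midpoint of a chord to its endpoints shows that $V\ge\theta^2\bar\omega/4$. Thus $\bar\omega/\mu\le320k^3$. Note also that $\mu\le\beta$.

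*Concentration.* Take $m$ independent copies of this construction. Let $P_t$ and $x^*$ collect the copies of $p_t$ and $Z_N$. Fix maps $y^t$ as in (b), and consider the averages
$$\langle P_t,x^*\rangle,\qquad(\omega^*)^{[m]}(P_t),\qquad\langle P_s,y^t\rangle\quad(t\le s).$$
The first two have independent terms. In the third, the terms are independent and centered conditionally on all copies of $\mathcal F_{s-1}$, which determine $y^t$. By Hoeffding's inequality, each average deviates from its mean by $\mu$ or more with probability at most $2\exp(-m\mu^2/(8\bar\omega^2))$.

There are at most $2N^2$ averages. For $c$ large, none deviates that much with probability at least $3/4$. Now condition on the event that $\langle P_t,x^*\rangle\le-9k\mu$ and $(\omega^*)^{[m]}(P_t)\le2\beta$ for all $t$. This event does not depend on the maps $y^t$, and the conditional law satisfies (a) and (b). ∎

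**Theorem 1 (Complexity on products).** *Let Assumption A hold, and let $k\ge1$.*

*(i) For every $m$, the Algorithm with the kernel (3) for $\theta=1/k$ has error at most $32W_k$.*

*(ii) If $m\ge c\,k^6\log(k+1)$, then*
$$10^{-5}\,W_k\le\varepsilon_k(m)\le32\,W_k.$$

*Proof.* Item (i) follows from (3) and Proposition 1.

For the lower bound, apply Lemma 6 with $\theta=1/k$, so that $\mu=\beta/20$. Let $g=(\mu/720)S_P$ and $\rho=\max_t|\langle P_t,v\rangle|$. Lemma 4(ii) and Lemma 1(iii), with $b=2\beta$, give
$$D_g(y+v,y)\le\min\{\rho^2/(8\beta),\ \rho/360\}\le\omega^{[m]}(v).$$
Hence $g\in\mathcal G_m$. By Lemma 5, $\varepsilon_k(m)\ge k\mu/720\ge W_k/57600$. ∎

**Remark 1.** One cannot take $m=1$ in (ii), even when $d$ is large. For the $\ell_1$ ball and $\omega=\|\cdot\|_2^2$, one has $W_k=k^{-2}$. The minimax error on a single ball is of order $k^{-3}$ up to logarithms [10].

We can now state the converse to (LC).

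**Theorem 2 (Necessity of the convexity condition).** *Under Assumption A, let*
$$K=\inf\{\operatorname{osc}h:\ h\text{ is a kernel and }h-g\text{ is convex on }\operatorname{int}C\text{ for all }g\in\mathcal G_1\},$$
*with $\inf\emptyset=\infty$. Then*
$$10^{-5}K\le\sup_{k,m\ge1}k^2\varepsilon_k(m)\le32K.$$

*Proof.* Assumption A(iii) gives $k^2W_k\ge V_k(\omega)$. By Theorem 1, the supremum is therefore at least $10^{-5}V_\infty(\omega)$. If $V_\infty(\omega)$ is finite, Lemma 2 with $\eta=0$ gives kernels with $D_h(x,y)\ge\omega(x-y)$ and $\operatorname{osc}h\le V_\infty(\omega)+\epsilon$. By (1), $h-g$ has a supporting affine minorant at each interior point, so it is convex. Thus $K\le V_\infty(\omega)$, which proves the left inequality.

Conversely, let $h$ be admissible for $K$. Fix $x,y\in\operatorname{int}C$ and put $v=x-y$, $b=\omega(v/k)$. We claim that $D_h(x,y)\ge k^2b/8$, and may assume $b>0$.

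Let $\xi\in\partial\omega(v/k)$. Let $\varphi$ be the Huber function, equal to $s^2/2$ on $[-1,1]$ and to $|s|-1/2$ elsewhere. By Lemma 1(ii) and (iii), the function
$$u\mapsto\tfrac b4\,\varphi\big(\langle\xi,u-u_0\rangle/b\big)$$
belongs to $\mathcal G_1$ for every $u_0$. Near $u_0$, its second derivative in the direction $v$ is $\langle\xi,v\rangle^2/(4b)\ge k^2b/4$. Letting $u_0$ run over $[y,x]$ shows that $s\mapsto h(y+sv)-k^2bs^2/8$ is locally convex, hence convex, on $[0,1]$. The claim follows.

Proposition 1 now applies to $8h/k^2$ with $\eta=0$. It gives $\varepsilon_k(m)\le32\operatorname{osc}h/k^2$. ∎

### 4.3. Balls of an arbitrary Banach space

Let $\mathcal X$ be an infinite-dimensional real Banach space and $r\in[1,2]$. For each nonzero finite-dimensional subspace $E$, consider $\varepsilon_k(1)$ with $C$ the unit ball $B_E$ and $\omega=\|\cdot\|^r$. Let $e_k(\mathcal X,r)$ be the supremum of these errors over $E$. Up to absolute scaling, (1) here says that the subgradients of $g$ are $(r-1)$-Hölder.

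The *martingale cotype index* $q=q(\mathcal X)\in[2,\infty]$ is the infimum of the $q'\ge2$ for which $\sum_t\mathbb E\|\Delta Z_t\|^{q'}$ is uniformly bounded over martingales in the unit ball. By Pisier's theory [17], it is the infimum of the power types of the moduli of convexity of equivalent norms. It is finite exactly when $\mathcal X$ is superreflexive. The proof below uses only the definition.

**Theorem 3 (The optimal exponent of a Banach space).** *For every $\epsilon>0$ there is $M=M(\mathcal X,r,\epsilon)$ such that, for all $k\ge1$,*
$$10^{-7}\,k^{-(r-1+r/q)}\le e_k(\mathcal X,r)\le M\,k^{-(r-1+r/q)+\epsilon}.$$
*The upper bound is attained by the Algorithm.*

Independent copies are no longer available, so we average in time. When $q>2$, a sum of $n$ bounded dual martingale differences can have norm much larger than $\sqrt n$. Its value at any point chosen beforehand is still of order $\sqrt n$.

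*Proof.* For $q'>q$, Hölder's inequality gives $W_k=O(k^{1-r-r/q'})$, uniformly in $E$. If $q=\infty$, use $W_k\le2^rk^{1-r}$. The upper bound follows from Theorem 1(i).

For the lower bound, fix $k$. Take any $\sigma\in(\frac12,1-\frac1q)$ if $q>2$, and $\sigma=\frac12$ if $q=2$. We shall find a hidden chain on some $B_E$ with
$$\|P_t\|_*\le1,\qquad\mu\ge N^{\sigma-1}/(720k).\tag{5}$$
This suffices. Indeed, by Lemma 4(ii) and $\min\{z,z^2\}\le z^r$, the function $g=\frac29\mu^rS_P$ satisfies $D_g(y+v,y)\le\|v\|^r$. Lemma 5 then gives
$$e_k(\mathcal X,r)\ge\tfrac29k\mu^r\ge10^{-7}k^{1+r(\sigma-2)},$$
and we let $\sigma$ tend to $1-1/q$.

*The case $q=2$.* By Dvoretzky's theorem, for every $n$ there is a subspace $E\cong\mathbb R^{Nn}$ on which $\|x\|_2\le\|x\|\le2\|x\|_2$. Let $P_t$ have independent symmetric entries $\pm n^{-1/2}$ on the $t$-th group of $n$ coordinates, and zeros elsewhere. Then (a) holds with $x^*=-\sum_tP_t/(2\sqrt N)$ and $9k\mu=1/(2\sqrt N)$. Since $\mathbb E\langle P_s,y^t\rangle^2\le1/n$ for $t\le s$, property (b) holds for large $n$. This gives (5).

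From now on $q>2$.

*Step 1: choosing two time scales.* Let $a_n$ be the supremum of $\sum_{t\le n}\mathbb E\|\Delta Z_t\|$ over martingales in the unit ball of $\mathcal X$. This sequence is nondecreasing, and $1\le a_n\le2n$. We claim that $a_n/n^\sigma$ is unbounded.

Suppose that $a_n\le An^\sigma$ for all $n$. By Lemma 3, every martingale in the ball has on average at most $n/2$ increments of norm greater than $8An^{\sigma-1}$. Taking $n=2^i$ yields
$$\sum_t\mathbb E\|\Delta Z_t\|^{q'}\le\sum_{i\ge0}2^i\big(8A\,2^{i(\sigma-1)}\big)^{q'}.$$
The series converges for every $q'>1/(1-\sigma)$, contradicting $1/(1-\sigma)<q$.

By monotonicity, $a_{N^i}/N^{i\sigma}$ is also unbounded. Its record values provide arbitrarily large integers $n=N\ell$ with
$$a_n\ge n^\sigma,\qquad a_n\ge N^\sigma a_\ell.\tag{6}$$
Choose a martingale $Z$ in some $B_E$ with $\sum_{j\le n}\mathbb E\|\Delta Z_j\|\ge a_n/2$. Let $\xi_j\in B_{E^*}$ be a norming functional of $\Delta Z_j$, chosen as a function of $\Delta Z_j$. Put $d_j=\frac12(\xi_j-\mathbb E[\xi_j\mid\mathcal F_{j-1}])$. Then
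$$\|d_j\|_*\le1,\qquad\mathbb E\sum_{j\le n}\langle d_j,Z_n\rangle\ge a_n/4.\tag{7}$$

*Step 2: blocks of small norm.* Any martingale differences $d'_1,\dots,d'_\ell$ in $B_{E^*}$ satisfy
$$\mathbb E\Big\|\sum_jd'_j\Big\|_*\le a_\ell.\tag{8}$$
To see this, let $U\in B_E$ norm the sum, and let $U_j$ be its conditional expectations. The left side equals $\sum_j\mathbb E\langle d'_j,\Delta U_j\rangle$.

Divide $\{1,\dots,n\}$ into consecutive blocks. A block ends as soon as the sum of its $d_j$ has norm greater than $2a_\ell$, or at time $n$. The sum over any interval within a block then has norm at most $4a_\ell+1\le5a_\ell$.

Condition at the start of a block, and apply (8) to its stopped differences. By Markov's inequality, with probability at least $1/2$ the threshold is not crossed within $\ell$ steps. Such a block is either the last one or has length at least $\ell$, so there are at most $N$ of them. The total number $J$ of blocks therefore satisfies $\mathbb EJ\le2N$.

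*Step 3: intervals of nearly equal gain.* Put $\gamma=a_n/(16N)$, which is at least $1$ for large $n$. Scan each block from left to right. Close an interval, and start a new one, whenever its sum of $\langle d_j,Z_n\rangle$ reaches $\gamma$. A closed interval has sum in $[\gamma,2\gamma]$, and the remainder of each block has sum less than $\gamma$.

Let $I$ be the number of closed intervals. By (7),
$$a_n/4\le2\gamma\,\mathbb EI+\gamma\,\mathbb EJ,$$
whence $\mathbb EI\ge N$. Since $I$ is an integer and $I\le n$, it follows that $\mathbb P(I\ge N)\ge1/n$.

Condition on $\{I\ge N\}$. Let $I_1,\dots,I_N$ be the first closed intervals, and set
$$P_t=-\frac1{5a_\ell}\sum_{j\in I_t}d_j,\qquad\mu=\frac{\gamma}{45k\,a_\ell}.\tag{9}$$
Property (a) holds with $x^*=Z_n$. The bounds (5) follow from Step 2 and (6).

*Step 4: the chain is hidden.* The intervals depend on the future, through $Z_n$, so we take a union bound over their positions. Fix maps $y^t$. Under the original law, fix a deterministic ordered family of disjoint intervals, and define $P_t$ by (9).

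For $t\le s$, the point $y^t$ is then determined before $I_s$ starts. Azuma's inequality gives
$$\mathbb P\big(|\langle P_s,y^t\rangle|\ge\mu\big)=\mathbb P\Big(\Big|\sum_{j\in I_s}\langle d_j,y^t\rangle\Big|\ge\frac\gamma{9k}\Big)\le2\exp\Big(-\frac{\gamma^2}{162k^2n}\Big).$$
There are at most $n^{2N}$ families and $N^2$ pairs $(s,t)$. Conditionally on $\{I\ge N\}$, the event in (b) therefore fails with probability at most
$$2N^2n^{2N+1}\exp\Big(-\frac{n^{2\sigma-1}}{162\,(16kN)^2}\Big).$$
Here $k$ is fixed and $\sigma>1/2$, so this is less than $1/2$ for large $n$. The bound does not depend on the maps $y^t$, and the proof is complete. ∎

In particular, $e_k(\mathcal X,2)=o(1/k)$ if and only if $\mathcal X$ is superreflexive.

## 5. Applications

### 5.1. Cubes

Take $C=[-1,1]^k$ and $\omega=\|\cdot\|_\infty^2$. Revealing one random sign at each step gives $W_k\ge1/k$. The product $C^m$ is again a cube, and $\omega^{[m]}\le\|\cdot\|_\infty^2$.

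Theorem 1 thus gives the lower bound $10^{-5}/k$ for $\ell_\infty$-smooth minimization on a single cube of dimension $O(k^7\log(k+1))$. The $O(1/k)$ rate of the conditional gradient method is therefore optimal there. The bound of [9] is of order $1/(k\log k)$, although it needs only dimension $k$.

### 5.2. Products of simplices

Let $C$ be the simplex with $n\ge2$ vertices, viewed in its affine hull, and let $\omega=\|\cdot\|_1^2$. The diameter bound and Pinsker's inequality give $V_k(\omega)\le\min\{4k,2\log n\}$.

Conversely, start from the uniform law on $2^{\lfloor\log_2n\rfloor}$ vertices and repeatedly keep a random half. Each increment has norm $1$. For $m$ as in Theorem 1, we obtain
$$\varepsilon_k(m)\asymp\frac{\min\{k,\log n\}}{k^2}.$$
For $k\ge\log n$, no method avoids the factor $\log n$ paid by the entropy kernel on these products.

### 5.3. NoLips under an inexact descent Lemma

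For Euclidean problems, acceleration is lost when the descent Lemma holds only up to the target accuracy [6]. The same is true on products in every geometry covered by Assumption A.

**Proposition 2.** *Let $m\ge c\,k^6\log(k+1)$ and $\delta=V_k(\omega)/k$. Add $\delta$ to the right side of (1). On the resulting class, every $k$-step method has worst-case expected error at least $\delta/160$. The average of $k$ NoLips iterates has error at most $9\delta$, when NoLips uses subgradients, unit steps and the kernel (3) for $\theta=1$, and starts at the minimizer of $H=h^{[m]}$.*

*Proof.* The three points identity and (3) give
$$\Phi(x^t)-\Phi(u)\le D_H(u,x^{t-1})-D_H(u,x^t)+6\delta.$$
Average over $t$ and use $\operatorname{osc}h\le3k\delta$.

For the lower bound, apply Lemma 6 with $\theta=1$ and let $g=(\mu/2)S_P$. Lemmas 4(ii) and 1(iii) give $D_g(y+v,y)\le\omega^{[m]}(v)+2\beta$, and $2\beta\le\delta$. By Lemma 5, the error is at least $k\mu/2=\beta/40\ge\delta/160$. ∎

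## 6. Concluding Remarks

For the descent Lemmas of Assumption A, restricting attention to Bregman schemes costs only an absolute factor on large products. On the balls of a Banach space, with smoothness measured in its own norm, it costs at most $k^{o(1)}$.

Two limitations remain. The kernel of Lemma 2 need not have an easily computed proximal map, so these are statements about oracle calls and not about running time. Also, our hard functions rely on translation invariance. Whether a similar converse holds for remainders which depend on the base point, as with Burg's entropy in Poisson inverse problems, is left open.
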